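# Graded Perturbation: A Short and Self-Contained Proof of Block-wise Toeplitz Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The fine-tuning method ToPA of Li et al. is supported by a factorization theorem. Divide a complex $n\times n$ matrix into $p^2$ equal square blocks, and call it block-wise Toeplitz if every block is Toeplitz. Then a generic matrix needs exactly $\lfloor n/(2p)\rfloor+1$ such factors, and no matrix needs more than $2n/p+5$. The existing proof imports its hard step from Ye and Lim, who establish it by tracing one monomial through a large Jacobian minor. We prove the full theorem without that step. We evaluate the differential at factors whose distances from the identity have orders $\varepsilon,\varepsilon^2,\varepsilon^3,\dots$. As $\varepsilon\to0$, its surjectivity reduces to a linear spanning statement, which follows by subtracting neighboring entries along diagonals. The argument consists of two short identities, expands no determinant, and treats all block sizes at once.

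## 1 Introduction

Products of structured matrices describe large linear maps with few parameters per factor, which makes them attractive for adapting pretrained models. ToPA [1] uses products of **block-wise Toeplitz matrices**. Its main theorem determines how many factors a generic matrix requires and bounds the number required in the worst case.

The known proof has two layers. The first is the **scalar theorem** of Ye and Lim [2], which says that multiplication of $\lfloor m/2\rfloor+1$ Toeplitz matrices of size $m$ has a surjective differential at some point. The second is a **tensor lifting** of that point to the block setting [1]. Nearly all the difficulty lies in the first layer, a combinatorial analysis of an $m^2\times m^2$ determinant. This suggests a question:

> *Is there a base point at which the surjectivity of the differential can be read off directly?*

We show that a **graded perturbation** of the identity is such a point. Perturbing two neighboring factors in opposite directions produces a left multiple and a right multiple of the perturbation. When each factor is much closer to the identity than its predecessor, the right multiple is negligible. Modulo Toeplitz matrices, the left multiples supply a standard basis, two rows for each additional factor.

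This paper contributes the following.

- We prove all four parts of the factorization theorem of [1], with the same constants. We assume no result about Toeplitz matrices. The outside input is textbook algebraic geometry that the earlier proof also needs.
- We replace the determinant analysis of [2] by two identities, Eqs. (3) and (4).
- As a by-product, we obtain the dimension of the set of products for every shorter chain.

The complete proof of the theorem is in App. A.1–A.3.

## 2 Preliminaries

Let $n=mp$ and $r_0=\lfloor m/2\rfloor+1$. An $m\times m$ matrix is *Toeplitz* if it has the form $(x_{j-i})_{i,j=1}^m$. Let $\mathcal T\subseteq\mathbb C^{n\times n}$ be the space of $p\times p$ arrays of such blocks, so that $\dim\mathcal T=p^2(2m-1)$. We study the map
$$\rho_t:\mathcal T^t\to\mathbb C^{n\times n},\qquad \rho_t(T_1,\dots,T_t)=T_1\cdots T_t .$$

### 2.1 The Differential Criterion

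A polynomial map is *dominant* if its image is Zariski dense. We use two standard facts about a polynomial map $F:\mathbb C^a\to\mathbb C^b$ (see [3, Lectures 3 and 14]).

- **(F1)** The dimension of the Zariski closure of the image equals the maximum rank of the differential $dF$. In particular, $F$ is dominant if and only if $dF$ is surjective at some point.
- **(F2)** If $F$ is dominant, its image contains a Zariski-open dense subset of $\mathbb C^b$.

By the product rule, the image of $d\rho_t$ at $(T_1,\dots,T_t)$ is spanned by the matrices
$$D_k(X)=T_1\cdots T_{k-1}\,X\,T_{k+1}\cdots T_t,\qquad X\in\mathcal T,\quad 1\le k\le t. \tag{1}$$

### 2.2 The Existing Proof and its Difficulty

For $p=1$, Ye and Lim take each factor to be the identity plus an indeterminate times a skew-symmetric Toeplitz matrix with two nonzero diagonals. They expand the Jacobian in these indeterminates, bound from below the degrees of the terms in its maximal minors, and change variables. They then argue that a particular monomial of degree $(m-1)^2$ arises in only one way in a suitable minor [2, Lemmas 3.2–3.4 of the arXiv version]. The monomial depends on the parity of $m$, and the odd case is the one written out. Li et al. [1] cite the resulting surjectivity and extend it to general $p$.

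## 3 Methodology

### 3.1 Diagonal Differences

To work modulo Toeplitz matrices, we use the classical displacement operator [4] in the form
$$\nabla:\mathbb C^{m\times m}\to\mathbb C^{(m-1)\times(m-1)},\qquad (\nabla Y)_{ij}=Y_{i+1,j+1}-Y_{ij}.$$
Its kernel consists exactly of the Toeplitz matrices.

For $k\ge1$, let $S_k$ be the $m\times m$ matrix with ones where $|i-j|=k$ and zeros elsewhere, and put
$$N_k=\operatorname{diag}(S_k,\dots,S_k)\in\mathcal T .$$
If $X$ is Toeplitz, then $S_kX$ is the sum of $X$ shifted down by $k$ rows and $X$ shifted up by $k$ rows. Each shifted copy breaks the Toeplitz pattern only where it meets the zero padding. Hence $\nabla(S_kX)$ is **supported on rows $k$ and $m-k$**.

### 3.2 A Naive Base Point

At $T_1=\dots=T_t=I$, every $D_k(X)$ equals $X$, so the differential reaches only $\mathcal T$. One might next try $T_k=I+\varepsilon N_k$. The leading term of $D_{k+1}(X)-D_k(X)$ is then $\varepsilon(N_kX-XN_{k+1})$. The first product breaks the Toeplitz pattern along rows and the second along columns, so the contributions of different $k$ overlap.

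### 3.3 Graded Perturbation

We remove the overlap by giving **each factor its own scale**:
$$T_k=I+\varepsilon^kN_k. \tag{2}$$
Now $T_kX-XT_{k+1}=\varepsilon^k(N_kX-\varepsilon XN_{k+1})$, and only $N_kX$ survives at leading order.

## 4 Theoretical Analysis

### 4.1 Achieving a Full-Rank Differential

**Spanning.** The pairs $\{k,m-k\}$ with $1\le k\le\lfloor m/2\rfloor$ cover all $m-1$ rows of $\nabla Y$. This leads to the following linear statement.

**Lemma 4.1.** $\ \mathcal T+N_1\mathcal T+\dots+N_{r_0-1}\mathcal T=\mathbb C^{n\times n}$.

**Surjectivity.** The graded base point approximates all these summands simultaneously.

**Proposition 4.2.** For every sufficiently small $\varepsilon\ne0$, the differential of $\rho_{r_0}$ at the point (2) is surjective.

### 4.2 Expressive Power of Block-wise Toeplitz Chains

❶ **Factorization.** The next statement is Theorem 4.2 of [1], in the full form given in the appendix of that paper.

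**Theorem 4.3.** Let $m,p\ge1$, $n=mp$ and $r_0=\lfloor m/2\rfloor+1$.

- **(i)** The map $\rho_{r_0}$ is dominant, and its image contains a Zariski-open dense set $\mathcal U\subseteq\mathbb C^{n\times n}$.
- **(ii)** For $t<r_0$, the map $\rho_t$ is not dominant, so $t$ factors do not suffice for a generic matrix.
- **(iii)** Each invertible complex $n\times n$ matrix is a product of $2r_0$ elements of $\mathcal T$.
- **(iv)** Each complex $n\times n$ matrix is a product of $4r_0+1\le 2n/p+5$ elements of $\mathcal T$.

❷ **Shorter Chains.** The experiments in [1] use only a few factors. The same identities measure what such chains can represent. This result is not needed for Thm. 4.3.

**Proposition 4.4.** For $1\le t<r_0$, the Zariski closure of the image of $\rho_t$ has dimension $p^2\big(2t(m-1)+1\big)$.

## 5 A Worked Example

Take $m=3$ and $p=1$, so that $r_0=2$. For $X=(x_{j-i})$,
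$$S_1X=\begin{bmatrix}x_{-1}&x_0&x_1\\ x_0+x_{-2}&x_1+x_{-1}&x_2+x_0\\ x_{-1}&x_0&x_1\end{bmatrix},\qquad \nabla(S_1X)=\begin{bmatrix}x_1&x_2\\-x_{-2}&-x_{-1}\end{bmatrix}.$$
The four entries on the right are free. Together with the five dimensions of $\ker\nabla=\mathcal T$, they account for all nine dimensions of $\mathbb C^{3\times3}$.

## 6 Related Work

### 6.1 Toeplitz Factorization

Thm. 4.3 is due to Ye and Lim [2] for $p=1$ and to Li et al. [1] in general. Our proof keeps several of their ideas. From [2] come the use of the differential and the choice of two-diagonal perturbations of the identity. Our differences $D_{k+1}-D_k$ correspond to the partial-sum change of variables made there. From [1] comes the repetition of a scalar base point along the block diagonal. The deductions of (ii)–(iv) also follow these papers. What we add is the grading (2) combined with Lemma 4.1, which makes the analysis of minors unnecessary.

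Ye [7] applies the differential strategy to other matrix structures. García-Marco, Márquez-Corbella and Seco [8] show that $\operatorname{diag}(1,2,3)$ is not a product of two Toeplitz matrices, so genericity cannot be dropped from (i). Ju and Kim [9] study varieties of products of structured matrices and use displacement rank to bound factorization length from below. They also compute the dimensions of these varieties in the Toeplitz case, so we claim no novelty for Prop. 4.4 when $p=1$. Our comparison of proofs is with [1, 2] and does not extend to the details of that computation.

### 6.2 Other Techniques

Displacement operators were developed by Kailath, Kung and Morf [4]. Eq. (3) is a special case of the known formula for the displacement of a product of two Toeplitz matrices. That formula goes back to Brown and Halmos [5] for operators, and a finite block version appears in [6, Lemma 3.1]. We verify the case we need directly. Isolating a leading term by substituting powers of a single parameter is a standard degeneration device.

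## 7 Conclusion

Placing the factors at separated scales reduces block-wise Toeplitz factorization to a count of rows. The first factor supplies $\mathcal T$, and each further factor supplies two of the $m-1$ rows of diagonal differences in every block. The chain length is therefore $1+\lceil (m-1)/2\rceil=\lfloor m/2\rfloor+1$.

# Appendix

## A Proof

### A.1 Proof of Lemma 4.1

**Lemma 4.1 (restated).** $\ \mathcal T+\sum_{k=1}^{\lfloor m/2\rfloor}N_k\mathcal T=\mathbb C^{n\times n}$.

*Proof.* Left multiplication by $N_k$ multiplies each block by $S_k$, and the blocks of an element of $\mathcal T$ can be chosen independently. So we may assume $p=1$. The case $m=1$ is trivial.

Let $X=(x_{j-i})$. Write $[P]$ to mean that a term is present only when $P$ holds. Then
$$(S_kX)_{ij}=[i>k]\,x_{j-i+k}+[i\le m-k]\,x_{j-i-k}.$$
Passing from $(i,j)$ to $(i+1,j+1)$ changes neither subscript. The first term switches on when $i=k$, and the second switches off when $i=m-k$. Thus
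$$\big(\nabla(S_kX)\big)_{ij}=[i=k]\,x_j-[i=m-k]\,x_{j-m},\qquad 1\le i,j\le m-1. \tag{3}$$
Taking $x_j=1$ and all other parameters zero gives the matrix unit $E_{k,j}$. Taking $x_{j-m}=-1$ and all others zero gives $E_{m-k,j}$.

Every $i\in\{1,\dots,m-1\}$ equals $k$ or $m-k$ for some $1\le k\le\lfloor m/2\rfloor$. Hence $\nabla$ maps the sum in the statement onto $\mathbb C^{(m-1)\times(m-1)}$. The sum also contains $\ker\nabla=\mathcal T$, so it is the whole space. ∎

### A.2 Proof of Prop. 4.2

**Proposition 4.2 (restated).** If $T_k=I+\varepsilon^kN_k$ and $\varepsilon\neq0$ is sufficiently small, then $d\rho_{r_0}$ is surjective at $(T_1,\dots,T_{r_0})$.

*Proof.* Let $X\in\mathcal T$ and $1\le k<r_0$. By (1), the image of the differential contains $D_1(X)=XT_2\cdots T_{r_0}$ and
$$\frac{D_{k+1}(X)-D_k(X)}{\varepsilon^{k}}=T_1\cdots T_{k-1}\,\big(N_kX-\varepsilon XN_{k+1}\big)\,T_{k+2}\cdots T_{r_0}. \tag{4}$$
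As $\varepsilon\to0$, every $T_i$ tends to $I$, so these matrices tend to $X$ and $N_kX$, respectively.

By Lemma 4.1, some $n^2$ of these limits form a basis of $\mathbb C^{n\times n}$. Linear independence is an open condition. So for small $\varepsilon\ne0$, the corresponding $n^2$ matrices in the image of the differential also form a basis. ∎

### A.3 Proof of Thm. 4.3

**Proof of (i): generic matrices.** Apply (F1) and (F2) to Prop. 4.2.

**Proof of (ii): minimality.** If $t<r_0$, then $t\le m/2$, so $\dim\mathcal T^t=tp^2(2m-1)<p^2m^2=n^2$. The differential is therefore nowhere surjective. By (F1), the image of $\rho_t$ lies in a proper Zariski-closed set.

**Proof of (iii): invertible matrices.** Let $A\in\mathrm{GL}_n(\mathbb C)$. The map $Y\mapsto AY^{-1}$ is an automorphism of the variety $\mathrm{GL}_n(\mathbb C)$. Hence each of the conditions $Y\in\mathcal U$ and $AY^{-1}\in\mathcal U$ defines a nonempty Zariski-open subset of $\mathrm{GL}_n(\mathbb C)$. This variety is irreducible, so some $Y$ satisfies both. Then $A=(AY^{-1})\,Y$ is a product of $2r_0$ elements of $\mathcal T$.

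**Proof of (iv): arbitrary matrices.** Let $A$ have rank $s$. Let $B$ be the $n\times n$ matrix with ones at the positions $(i,i+n-s)$ for $1\le i\le s$, and zeros elsewhere. It is Toeplitz, so its blocks are Toeplitz and $B\in\mathcal T$. Since $B$ also has rank $s$, we can write $A=PBQ$ with $P$ and $Q$ invertible. Applying (iii) to $P$ and $Q$ gives $4r_0+1\le2m+5=2n/p+5$ factors. ∎

### A.4 Proof of Prop. 4.4

**Proposition 4.4 (restated).** For $1\le t<r_0$, the closure of the image of $\rho_t$ has dimension $d=p^2\big(2t(m-1)+1\big)$.

*Proof.* By (F1), it suffices to show that the maximum rank of $d\rho_t$ is $d$.

**Lower bound.** The indices $k$ and $m-k$ with $1\le k<t$ are $2(t-1)$ distinct numbers. By (3), applied to each block, the space $\mathcal T+\sum_{1\le k<t}N_k\mathcal T$ has dimension
$$p^2\big((2m-1)+2(t-1)(m-1)\big)=d.$$
The argument of App. A.2, with $t$ in place of $r_0$, gives a point where the rank is at least $d$.

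**Upper bound.** Tuples of invertible factors are dense in $\mathcal T^t$, so the maximum rank is attained at one of them, say $(T_1,\dots,T_t)$. For $g_1,\dots,g_{t-1}\in\mathbb C^{p\times p}$, put $G_k=g_k\otimes I_m$ and $G_0=G_t=0$, and define
$$X_k=T_kG_k-G_{k-1}T_k,\qquad 1\le k\le t.$$
The blocks of $X_k$ are linear combinations of blocks of $T_k$, so $X_k\in\mathcal T$. The sum $\sum_kD_k(X_k)$ telescopes to zero. If all $X_k$ vanish, invertibility gives $G_1=0$, then $G_2=0$, and so on. The kernel of the differential thus has dimension at least $(t-1)p^2$, and the rank is at most $tp^2(2m-1)-(t-1)p^2=d$. ∎

## B Limitations

Like the formal theorem in [1], Thm. 4.3 allows complex factors. Lemma 4.1 and Prop. 4.2 hold over $\mathbb R$ with the same proofs, so products of $r_0$ real factors fill a nonempty Euclidean-open subset of $\mathbb R^{n\times n}$. We do not claim that they are dense. The proof gives no algorithm for finding the factors, and it does not improve the worst-case bounds in (iii) and (iv).
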